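# The Number of Factors Needed by Tikhonov Regularized Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how many factors Tikhonov regularized nonnegative matrix factorization (NMF) needs before additional factors stop improving it. For an $N\times N$ matrix, $N$ factors suffice if either the regularization or the nonnegativity is removed. We show that with both present, the worst case needs $N^2-O(N\log N)$ factors, almost one for each entry of the data. We then study the worst-case ratio between the best objective value with $R$ factors and the best value overall. For each $\tau>0$, the ratio stays bounded away from one when $R\le(1-\tau)N^2$, and it grows at least as a power of $N$ when $R\le N^{2-\tau}$. When $N^2/(\ln N)^{1/3}\le R=o(N^2)$, it converges to exactly $5/3$. The results hold for every choice of positive row and column regularization parameters, and the lower bounds hold on open sets of positive data.

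## I. INTRODUCTION

Nonnegative matrix factorization (NMF) approximates a matrix $A\in\mathbb R_+^{M\times N}$ by a product $BC$, where $B\in\mathbb R_+^{M\times R}$, $C\in\mathbb R_+^{R\times N}$, and $R$ is the number of factors [1]. By applying Tikhonov regularization to each of its least squares subproblems, Mirzal [2] obtained the objective

$$J(B,C)=\tfrac12\|A-BC\|_F^2+\tfrac12\|\sqrt\beta\,B\|_F^2+\tfrac12\|C\sqrt\alpha\|_F^2, \tag{1}$$

where $\beta$ and $\alpha$ are diagonal matrices of regularization parameters. That work selects $\beta$ and $\alpha$ from the trade-off between approximation error and solution size, with $R$ fixed. But the trade-off also depends on $R$, since additional factors can reduce the solution size without changing the product. At what value of $R$ does this dependence end?

Without regularization, $R=\min(M,N)$ gives zero error. Without nonnegativity, the penalty reduces to a nuclear norm, and $\min(M,N)$ factors again suffice [3]. By analogy with the latter fact, the Tikhonov penalty is used in NMF to limit the number of nonzero factors. Haeffele and Vidal [4], building on Bach et al. [5], showed that a local minimizer with a zero factor is a global minimizer, and that $MN$ factors always suffice. The convex penalty behind these results is the nonnegative nuclear norm of Fawzi and Parrilo [6].

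The best lower bounds we know of come indirectly from the cp-rank of completely positive matrices (see section II). The largest cp-rank in order $N$ is at least $\lfloor N^2/4\rfloor$ [7]. This was improved to $N^2/2-O(N^{3/2})$ by Bomze et al. [8], and recently to $N(N-3)/2-1$ by Lavi [9]. This route cannot pass $N(N+1)/2$, and it does not say how much is lost by using fewer factors. One might expect the loss to be negligible, since Maurey's sampling argument [10] approximates a factorization with squared error $O(1/R)$. However, that error is quadratic in the scale of the data, while the optimal value of eq. 1 grows only linearly.

In this work we study the worst-case ratio $\Gamma$ between the optimum with $R$ factors and the optimum with arbitrarily many. For $M=N\to\infty$, $R\ge N$, and any fixed $0<\tau<1$, we prove the following.

| Number of factors | Worst-case ratio |
|---|---|
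| $R\le N^{2-\tau}$ | $\Gamma\ge N^{c(\tau)}$, with $c(\tau)>0$ |
| $N^2/(\ln N)^{1/3}\le R=o(N^2)$ | $\Gamma\to5/3$ |
| $R\le(1-\tau)N^2$ | $\Gamma\ge1+10^{-6}\tau^3$ |
| $R<(N-4\lceil16\ln N\rceil)^2$ | $\Gamma>1$ |

## II. TIKHONOV REGULARIZED NMF WITH A VARIABLE NUMBER OF FACTORS

Throughout, $\beta$ and $\alpha$ have positive diagonals. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Let $J_R(A)$ be the minimum of eq. 1 over nonnegative $B,C$ with $R$ factors, and let $J_\infty=\inf_RJ_R$.

A *decomposition* of $X\ge0$ is a representation $X=\sum_rb_rc_r^T$ with $b_r,c_r\ge0$. Its *cost* is $\sum_r\|b_r\|\|c_r\|$. Let $\nu_R(X)$ be the least cost with at most $R$ terms, and let $\nu=\inf_R\nu_R$ be the nonnegative nuclear norm. Rescaling each term gives

$$\nu_R(X)=\min\left\{\tfrac12\|B\|_F^2+\tfrac12\|C\|_F^2:\ BC=X,\ B\in\mathbb R_+^{M\times R},\ C\in\mathbb R_+^{R\times N}\right\}. \tag{2}$$

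We always assume $R\ge\min(M,N)$, so this is finite. The function $\nu_R$ is positively homogeneous, lower semicontinuous by compactness, and unchanged by padding $X$ with zero rows and columns. The following standard lemma (cf. [4]) shows that $\nu=\nu_{MN}$.

*Lemma 1:* A decomposition of an $M\times N$ matrix can be reduced to at most $MN$ terms without increasing its cost.

*Proof:* Write it as $\sum w_ru_rv_r^T$ with unit vectors and $w_r>0$. With more than $MN$ terms there is a nontrivial relation $\sum t_ru_rv_r^T=0$, and we may assume $\sum t_r\le0$. Replace $w_r$ by $w_r+st_r$, increase $s$ from zero until a weight vanishes, and repeat. ∎

Define

$$\Gamma(M,N,R)=\sup_{X\ge0,\ X\neq0}\frac{\nu_R(X)}{\nu(X)}. \tag{3}$$

*Lemma 2:* For every $\beta$ and $\alpha$, $\sup_{A\ne0}J_R(A)/J_\infty(A)=\Gamma(M,N,R)$. Every smaller number is exceeded by $J_R/J_\infty$ on a nonempty open set of positive matrices.

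*Proof:* By eq. 2,

$$J_R(A)=\min_{Y\ge0}\ \tfrac12\|A-Y\|_F^2+\nu_R(\sqrt\beta\,Y\sqrt\alpha).$$

Thus $J_\infty=J_{MN}$ and $J_R\le\Gamma J_\infty$.

Conversely, fix $X$ and put $A=\beta^{-1/2}X\alpha^{-1/2}$. Then $J_\infty(tA)\le t\nu(X)$. If $tY_t$ attains $J_R(tA)$, then $\frac{t^2}2\|A-Y_t\|_F^2\le t\nu_R(X)$, so $Y_t\to A$ as $t\to\infty$. Lower semicontinuity gives $\liminf J_R(tA)/t\ge\nu_R(X)$.

The last statement follows because $\sqrt{2J_R}$ is 1-Lipschitz in the Frobenius norm for every $R$. ∎

The connection with cp-rank is as follows. If $X=BC$ is square, the objective in eq. 2 equals $\operatorname{tr}X+\frac12\|B-C^T\|_F^2$. So for completely positive $X$, we have $\nu_R(X)=\nu(X)$ exactly when $X=BB^T$ for some $B\ge0$ with $R$ columns. The least such $R$ is the cp-rank.

## III. DATA MATRICES THAT NEED MANY FACTORS

We now construct two families of matrices. As in the cp-rank examples of [7], each has a block of very small entries, and these limit the weight of any term that meets the block. The rest of the matrix is designed to make avoiding that block expensive.

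### A. A matrix built from a code

Let $M\le N$, and let $d$ be an integer with $16\ln N\le d<M/4$.

*Lemma 3:* There are words $z_1,\dots,z_N\in\{\pm1\}^d$ such that any $j\ge2$ of them all agree in at most $\min(3d/4,\,2N/j)$ positions.

*Proof:* Take $N$ rows of a Sylvester–Hadamard matrix of order $N'\in[N,2N)$, and keep $d$ distinct random columns. By Hoeffding's inequality for sampling without replacement [11], two rows agree in more than $3d/4$ of these columns with probability at most $e^{-d/8}\le N^{-2}$. So some choice works for all pairs. If $j$ rows agree in $a$ columns, the corresponding submatrix has norm $\sqrt{ja}$, which is at most $\sqrt{N'}$ (this is Lindsey's lemma). ∎

Put $P=M-4d$, $Q=N-4d$, and $\eta^2=d/(400N)$. Index $\mathbb R^{4d}$ by $\{1,\dots,2d\}\times\{\pm1\}$. Let $x_{mn}$ be the unit vector with entries $(2d)^{-1/2}$ at $(i,z_m(i))$ and $(d+i,z_n(i))$ for $1\le i\le d$. With $e_m\in\mathbb R^P$ and $e_n\in\mathbb R^Q$ denoting coordinate vectors, define

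$$X=\frac1{PQ}\sum_{m=1}^P\sum_{n=1}^Q\begin{bmatrix}x_{mn}\\ \eta e_m\end{bmatrix}\begin{bmatrix}x_{mn}\\ \eta e_n\end{bmatrix}^T. \tag{4}$$

Then $\nu(X)\le1+\eta^2$, and every entry of the lower right block equals $\eta^2/(PQ)$.

### B. A matrix built from a random graph

Fix an integer $k\ge16$ and let $h\to\infty$. We consider bipartite graphs with sides $\mathcal V_1$ and $\mathcal V_2$ of sizes $h$ and $kh$. A *biclique* is a set $S\times T\subseteq\mathcal V_1\times\mathcal V_2$ consisting of edges. Let $\Lambda$ be the largest number of edges in a biclique. The link between this quantity and rank-one nonnegative factorization appears in Gillis and Glineur [12].

*Lemma 4:* There are such graphs with the following properties.

1) Uniformly over $k$-subsets $S\subseteq\mathcal V_1$, the common neighborhood $T(S)$ has $(1+o(1))kh/e$ elements.
2) $\Lambda=(1+o(1))k^2h/e$.
3) Every biclique $S\times T$ with $|S|>k^2$ has at most $kh$ edges.

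*Proof:* Include each edge independently with probability $e^{-1/k}$, and put $s_0=\lceil3k\ln(kh)\rceil$. The expected number of $s_0\times s_0$ bicliques is at most $(kh)^{2s_0}e^{-s_0^2/k}=o(1)$.

A set of $s<s_0$ vertices on one side has, in expectation, a fraction $e^{-s/k}$ of the other side as common neighbors. By Hoeffding's inequality, their number deviates from its mean by more than $h^{2/3}$ with probability at most $2e^{-2h^{1/3}/k}$. There are $e^{O(\ln^2h)}$ such sets. Hence some graph has no such deviation and no $s_0\times s_0$ biclique.

In this graph, a biclique either has $|S|=s<s_0$ and at most $se^{-s/k}kh+o(h)$ edges, or has $|T|=s<s_0$ and at most $se^{-s/k}h+o(h)$ edges. The function $se^{-s/k}$ has maximum $k/e$ at $s=k$, and is at most $k^2e^{-k}<1$ for $s\ge k^2$. The three properties follow. ∎

For large $h$ we therefore have

$$\sqrt{kh/\Lambda}\le2/\sqrt k. \tag{5}$$

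For $0<\omega<1$ and a uniformly random $k$-subset $S$ of $\mathcal V_1$, define

$$X_\omega=\mathbb E\,x_Sx_S^T,\qquad x_S=\begin{bmatrix}\sqrt{\omega/k}\ \mathbf 1_S\\ \sqrt{(1-\omega)/|T(S)|}\ \mathbf 1_{T(S)}\end{bmatrix}. \tag{6}$$

This matrix has order $N_0=(k+1)h$. Let $H$ be the $h\times kh$ adjacency matrix divided by $\sqrt\Lambda$. To a symmetric nonnegative $2\times2$ matrix $\Theta=(\theta_{ij})$ we associate the test matrix

$$E=\begin{bmatrix}\theta_{11}I&\theta_{12}H\\ \theta_{12}H^T&\theta_{22}I\end{bmatrix}. \tag{7}$$

*Lemma 5:* For large $h$ the following hold.

1) $\nu(X_\omega)\le1$. All entries of $X_\omega$ are at most $1/h$, and the off-diagonal entries of its $\mathcal V_1\times\mathcal V_1$ block are at most $k/h^2$.
2) $\langle E,X_\omega\rangle=\omega\theta_{11}+2\sqrt{\omega(1-\omega)}\,\theta_{12}+(1-\omega)\theta_{22}+o(1)$.
3) If $X_\omega$ is positive on $U\times V$, then $(U\cap\mathcal V_1)\times(V\cap\mathcal V_2)$ and $(V\cap\mathcal V_1)\times(U\cap\mathcal V_2)$ are bicliques, and the submatrix $E[U,V]$ has norm at most $\|\Theta\|$.

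*Proof:* The $x_S$ are unit vectors, so $\nu(X_\omega)\le1$. The matrix $X_\omega$ is positive semidefinite, and its diagonal entries are at most $\max(1/h,1/\min_S|T(S)|)=1/h$. The stated off-diagonal entries equal $\omega(k-1)/(h(h-1))$. This proves 1).

Part 2) follows from $k|T(S)|/\Lambda\to1$.

For 3), the off-diagonal blocks of $X_\omega$ vanish on nonedges. The restriction of $H$ to a biclique $S\times T$ has norm $\sqrt{|S||T|/\Lambda}\le1$. So the four blocks of $E[U,V]$ have norms at most $\theta_{ij}$. ∎

## IV. RATIO ANALYSIS

We first prove three lower bounds, then an upper bound, and finally combine them. Subsections B and C test the terms of a decomposition against $E$, as in the dual formula of [6]. They also use the fact that every term is entrywise at most the whole matrix, as in [13].

### A. Almost $MN$ factors are needed

*Theorem 1:* With $d,P,Q$ as in subsection III-A and $R\le PQ$,

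$$\Gamma(M,N,R)\ge1+\frac d{2000N}\left(1-\sqrt{\frac R{PQ}}\right)^2.$$

*Proof:* Take a minimizer of eq. 2 for the matrix in eq. 4. Write its terms as $\left[\begin{smallmatrix}b\\p\end{smallmatrix}\right]\left[\begin{smallmatrix}c\\q\end{smallmatrix}\right]^T$ with $b,c\in\mathbb R^{4d}$. We omit the index $r$, and all sums run over the $R$ terms. Put $\Delta=\nu_R(X)-1-\eta^2$. The upper left block has trace one, so $\sum\langle b,c\rangle=1$ and

$$2\Delta=\sum\left(\|b-c\|^2+\|p\|^2+\|q\|^2\right)-2\eta^2. \tag{8}$$

Define $\hat b\in\mathbb R^{2d}$ by $\hat b(i)=b(i,1)+b(i,-1)$, and $\hat c$ likewise. Let $f=(2d)^{-1/2}\mathbf 1\in\mathbb R^{2d}$, and let $g$ be $f$ with its last $d$ signs reversed. Since $\hat x_{mn}=f$,

$$\sum\hat b\hat c^T=ff^T,\qquad\sum\|p\|_1\hat c=\sum\|q\|_1\hat b=\eta f.$$

Thus the nonnegative numbers $\rho=\langle f+g,\hat c\rangle$ and $\sigma=\langle f-g,\hat b\rangle$ satisfy

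$$\sum\rho\sigma=1,\qquad\sum\|p\|_1\rho=\sum\|q\|_1\sigma=\eta. \tag{9}$$

Let $\Pi=I-ff^T$ and $D=\langle f,\hat b-\hat c\rangle^2+\|\Pi\hat b\|^2+\|\Pi\hat c\|^2$. Since $g$ is a unit vector orthogonal to $f$, we have $(\rho-\sigma)^2\le3D$. Since $\sum\langle\Pi\hat b,\Pi\hat c\rangle=0$, we also have $\sum D=\sum\|\hat b-\hat c\|^2\le2\sum\|b-c\|^2$.

Put $F=\|p\|^2-2\eta\|p\|_1\rho+\eta^2\rho^2$, and define $F'$ in the same way from $q$ and $\sigma$. By eq. 8 and eq. 9,

$$2\Delta=\sum\left(\|b-c\|^2+F+F'-\eta^2(\rho-\sigma)^2\right)\ge\sum\left((\tfrac12-3\eta^2)D+F+F'\right). \tag{10}$$

*Case 1:* $p$ has at most one nonzero entry. Put $\xi=\rho-\|p\|_1/\eta$. Then $F=\eta^2\xi^2$.

*Case 2:* $p$ has $j\ge2$ nonzero entries. Put $\xi=\rho$. By the zero pattern of $X$, $c(i,s)>0$ with $i\le d$ forces $s=z_m(i)$ for every $m$ in the support of $p$. So by lemma 3, the number $a$ of nonzero entries among the first $d$ entries of $\hat c$ is at most $\min(3d/4,2N/j)$. In particular, at least one eighth of all entries of $\hat c$ vanish. Hence $\langle f,\hat c\rangle^2\le\frac78\|\hat c\|^2$ and $\|\hat c\|^2\le8D$. Consequently,

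$$\|p\|_1^2\rho^2\le j\|p\|^2\cdot\frac{2a}d\|\hat c\|^2\le\frac{32N}d\|p\|^2D.$$

Completing the square in $\|p\|$ gives $F\ge\eta^2\xi^2-0.08D$.

Define $\xi'$ in the same way from $q$ and $\sigma$. Since $\eta^2<1/1600$, eq. 10 gives

$$2\Delta\ge\eta^2\sum(D+\xi^2+\xi'^2). \tag{11}$$

If both $p$ and $q$ fall under case 1, then $\|p\|_1\|q\|_1\le\eta^2/(PQ)$. So in all cases $\min(\rho,\sigma)\le(PQ)^{-1/2}+\max(|\xi|,|\xi'|)$, and

$$\sqrt{\rho\sigma}\le\min(\rho,\sigma)+\tfrac12|\rho-\sigma|\le(PQ)^{-1/2}+\sqrt{2(D+\xi^2+\xi'^2)}.$$

Take Euclidean norms over the $R$ terms. By eq. 9 and eq. 11,

$$1\le\sqrt{R/(PQ)}+2\sqrt\Delta/\eta.$$

The theorem follows from $\Gamma\ge1+\Delta/(1+\eta^2)$ and $4(1+\eta^2)\le5$. ∎

### B. The lower bound $5/3$

*Theorem 2:* If $N\to\infty$ and $R=o(N^2)$, then $\liminf\Gamma(N,N,R)\ge5/3$.

*Proof:* Fix $k$, and put $h=\lfloor N/(k+1)\rfloor$ and $\delta=\sqrt R/h=o(1)$. Take

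$$\omega=\frac23,\qquad\Theta=\begin{bmatrix}1&\sqrt8/3\\ \sqrt8/3&1/3\end{bmatrix}.$$

Then $\|\Theta\|=5/3$ and $\langle E,X_\omega\rangle=5/3+o(1)$. Consider a decomposition $X_\omega=\sum w\,uv^T$ with at most $R$ terms, where $w>0$ and $u,v$ are unit vectors. By lemma 5, the terms with $w\le\delta/R$ contribute at most $5\delta/3$ to $\langle E,X_\omega\rangle$.

For any other term, split $u=(u_1,u_2)$ and $v=(v_1,v_2)$ according to $\mathcal V_1,\mathcal V_2$. Since $wuv^T\le X_\omega$,

$$u_1(i)v_1(j)\le k\delta\qquad(i\ne j). \tag{12}$$

Call $u$ *active* if $\|u_1\|_1\|v_2\|_1>2\sqrt{kh}$, and $v$ active if $\|v_1\|_1\|u_2\|_1>2\sqrt{kh}$. If $u$ is not active, then $u_1^THv_2\le4/\sqrt k$ by eq. 5, and similarly for $v$.

*Case 1:* Neither is active. Then $u^TEv\le\langle u,v\rangle+8/\sqrt k\le1+8/\sqrt k$.

*Case 2:* One is active, say $u$. The supports of $u_1$ and $v_2$ form a biclique with more than $4kh$ edges, so $u_1$ has at most $k^2$ nonzero entries. Also $\|u_1\|_1>2$, because $\|v_2\|_1\le\sqrt{kh}$. Hence two entries of $u_1$ exceed $k^{-2}$, and eq. 12 shows that every entry of $v_1$ is at most $k^3\delta$.

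For large $N$ it follows that $v$ is not active, since otherwise $v_1$ would also have an entry exceeding $k^{-2}$. Moreover $\langle u_1,v_1\rangle\le k^4\delta$. Therefore

$$u^TEv\le k^4\delta+\frac4{\sqrt k}+\frac{\sqrt8}3\|u_1\|+\frac13\|u_2\|\le1+\frac4{\sqrt k}+k^4\delta.$$

Summing over all terms gives $5/3-o(1)\le(1+8/\sqrt k+o(1))\sum w$, while $\nu(X_\omega)\le1$. Let $N\to\infty$, and then $k\to\infty$. ∎

### C. The polynomial lower bound

*Theorem 3:* For each $0<\tau<1$ there is $c>0$ such that $\Gamma(N,N,R)\ge N^c$ whenever $N$ is large and $R\le N^{2-\tau}$.

*Proof:* Put $\epsilon=\tau/10$, $\gamma=2^{-1/\epsilon}$, and

$$\omega=\frac1{1+\gamma^2},\qquad\Theta=\begin{bmatrix}1-\gamma^2&\gamma\\ \gamma&0\end{bmatrix}.$$

Then $\|\Theta\|=1$ and $\langle E,X_\omega\rangle\to1$ as $h\to\infty$. Define

$$\kappa_0=\left(1-\tfrac34\gamma^2+\gamma^4\right)^{1/2},\qquad\kappa_1=(1-\gamma^2)^\epsilon\left(1+k^{-1/2}\right).$$

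Choose $k\ge16$ so that $\kappa_1<1$, and put $\kappa=\max(\kappa_0^\epsilon,\kappa_1,2^{-1/2})<1$. Then fix $h$ so large that eq. 5 and lemmas 4 and 5 apply, and

$$\langle E,X_\omega\rangle\ge\sqrt\kappa,\qquad k+1\le h^{\epsilon/4},\qquad h^{-\epsilon/2}\le\kappa,\qquad2kN_0^\epsilon\le h^{2\epsilon}. \tag{13}$$

Choose $t$ with $N_0^t\le N<N_0^{t+1}$. We use the Kronecker power $X_\omega^{\otimes t}$, which satisfies $\nu(X_\omega^{\otimes t})\le1$. Its rows and columns are indexed by words of length $t$ over $\mathcal V_1\cup\mathcal V_2$.

Let $wuv^T$ be a term of a decomposition of $X_\omega^{\otimes t}$, with $w>0$ and unit vectors $u,v$. Let $U_i$ and $V_i$ be the sets of letters occurring at position $i$ in the supports of $u$ and $v$. Then $X_\omega$ is positive on $U_i\times V_i$, so $E_i=E[U_i,V_i]$ has norm at most one. With $\mathcal E=E_1\otimes\dots\otimes E_t$, we get $u^TE^{\otimes t}v=u^T\mathcal Ev\le1$. We claim that

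$$w\ge h^{-(2-9\epsilon)t}\quad\Longrightarrow\quad u^T\mathcal Ev\le5\kappa^t. \tag{14}$$

We will use the following estimate. Given sets of letters $Z_i$ and $\lambda\ge1$, let $W_i$ be the diagonal matrix that multiplies the rows of $E_i$ indexed by $Z_i$ by $\lambda$. Suppose $\|u'\|,\|v'\|\le1$, and every word $m$ in the support of $u'$ has $m_i\in Z_i$ at $\epsilon t$ or more positions. Then $\|(\bigotimes_iW_i)^{-1}u'\|\le\lambda^{-\epsilon t}$, so

$$u'^T\mathcal Ev'\le\lambda^{-\epsilon t}\prod_i\|W_iE_i\|. \tag{15}$$

*Step 1.* Call position $i$ *wide* if $U_i$ or $V_i$ contains more than $k^2$ letters of $\mathcal V_1$. By lemma 4 and eq. 5, one off-diagonal block of $E_i$ then has norm at most $\gamma/2$. So $\|E_i\|^2\le(1-\gamma^2)^2+\frac54\gamma^2=\kappa_0^2$. If at least $\epsilon t$ positions are wide, eq. 14 follows. Assume from now on that fewer are wide.

*Step 2.* Delete from $u$ the words with at least $\epsilon t$ letters in $\mathcal V_2$. The rows of $E_i$ indexed by $\mathcal V_2$ form a matrix of norm at most $\gamma$. So with $Z_i=\mathcal V_2$ and $\lambda=1/\gamma$ we have $\|W_iE_i\|\le\sqrt2$. By eq. 15, the deletion changes $u^T\mathcal Ev$ by at most $(\sqrt2\gamma^\epsilon)^t=2^{-t/2}$. Do the same for $v$.

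*Step 3.* At most $2^tk^{2t}N_0^{2\epsilon t}$ words remain in the support of $u$. Indeed, once the positions of the letters from $\mathcal V_2$ are chosen, there are at most $N_0$ choices at these and at the wide positions, and at most $k^2$ elsewhere. Delete the entries of $u$ smaller than $h^{-2\epsilon t}$. By eq. 13 they form a vector of norm at most $2^{-t/2}$. Do the same for $v$.

*Step 4.* If nothing remains of $v$, eq. 14 is proved. Otherwise fix a remaining word $n$ of $v$. For a remaining word $m$ of $u$, let $j$ count the positions where $m$ and $n$ have two different letters of $\mathcal V_1$. By lemma 5,

$$h^{-(2-5\epsilon)t}\le wu(m)v(n)\le h^{-t}(k/h)^j\le h^{-(1-\epsilon)t-j}.$$

Thus $j\le(1-4\epsilon)t$. At most $2\epsilon t$ positions involve a letter of $\mathcal V_2$, so $m_i=n_i\in\mathcal V_1$ at $\epsilon t$ or more positions.

Apply eq. 15 with $Z_i=\{n_i\}\cap\mathcal V_1$ and $\lambda=1/(1-\gamma^2)$. If $W_i\neq I$, then row $n_i$ and column $n_i$ of $E_i$ meet in the entry $1-\gamma^2$. By eq. 5, the rest of this row and the rest of this column each have norm at most $2\gamma/\sqrt k$. Removing these two parts from $W_iE_i$ leaves the direct sum of $[1]$ and a submatrix of $E_i$. Hence

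$$\|W_iE_i\|\le1+2\gamma(1+\lambda)/\sqrt k\le1+k^{-1/2}.$$

The remaining parts of $u$ and $v$ therefore contribute at most $\kappa_1^t$. Adding the four deletions proves eq. 14.

Finally, eq. 13 gives $R\le N_0^2h^{(2-9.5\epsilon)t}$. So the terms not covered by eq. 14 have total weight at most $N_0^2\kappa^t$, and

$$\kappa^{t/2}\le\langle E^{\otimes t},X_\omega^{\otimes t}\rangle\le N_0^2\kappa^t+5\kappa^t\,\nu_R(X_\omega^{\otimes t}).$$

Thus $\Gamma(N,N,R)\ge(\kappa^{-t/2}-N_0^2)/5$. Since $\kappa$ and $N_0$ depend only on $\tau$, the theorem follows. ∎

### D. The upper bound $5/3$

We show that two kinds of decompositions can be shortened at almost no cost. In the first, one vector of every term has only small entries. In the second, both vectors of every term are sparse. All random vectors below are nonnegative and take finitely many values.

*Lemma 6:* Let $(y,v)\in\mathbb R_+^M\times\mathbb R_+^N$ be random, with $\|v\|=1$, $\|y\|\le1$, and $\|y\|_\infty\le\zeta\le1$. For $0<\epsilon\le1$ and an integer $1\le K\le MN$,

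$$\nu_{K+M}(\mathbb E\,yv^T)\le(1+\epsilon)\,\mathbb E\|y\|+C_0\frac{MN}{\epsilon K}\,\zeta\ln\frac2\zeta,$$

where $C_0$ is an absolute constant.

*Proof:* Draw independent copies $(y^{(r)},v^{(r)})$, $1\le r\le K$. For each row $m$ define the measures

$$\mu_m(\mathcal S)=\mathbb E\big[y_m\mathbf 1_{\mathcal S}(v)\big],\qquad\hat\mu_m(\mathcal S)=\frac{1+\epsilon}K\sum_ry_m^{(r)}\mathbf 1_{\mathcal S}(v^{(r)}).$$

Let $\Delta_m\ge0$ be the maximum of $\mu_m(\mathcal S)-\hat\mu_m(\mathcal S)$ over open affine half-spaces $\mathcal S\subset\mathbb R^N$. We claim that there is an exact representation

$$\mathbb E\,y_mv=\sum_rb_{mr}v^{(r)}+s_m,\qquad0\le b_{mr}\le\frac{1+\epsilon}Ky_m^{(r)},\quad s_m\ge0,\quad\|s_m\|\le\Delta_m. \tag{16}$$

The vectors having such a representation form a compact convex set. For $z\in\mathbb R^N$, let $z_+$ be its positive part and $\mathcal S_t=\{x:\langle z,x\rangle>t\}$. Since $\langle z,v\rangle\le\|z_+\|$,

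$$\langle z,\mathbb E\,y_mv\rangle\le\int_0^{\|z_+\|}\mu_m(\mathcal S_t)\,dt\le\int_0^\infty\hat\mu_m(\mathcal S_t)\,dt+\Delta_m\|z_+\|.$$

The right side is the support function of that convex set at $z$. So eq. 16 follows from the separation theorem.

With $b_r=(b_{mr})_m$, we obtain the decomposition $\mathbb E\,yv^T=\sum_rb_rv^{(r)T}+\sum_me_ms_m^T$. Its cost is at most $\frac{1+\epsilon}K\sum_r\|y^{(r)}\|+\sum_m\Delta_m$. It remains to bound $\sum_m\mathbb E\Delta_m$, for which we use symmetrization [14] with an offset term [15].

Put $\zeta_j=2^{-j}\zeta$ for $j\ge0$. Let $y_{mj}=y_m$ if $\zeta_j/2<y_m\le\zeta_j$, and $y_{mj}=0$ otherwise. Define $\Delta_{mj}$ using $y_{mj}$ in place of $y_m$, so that $\Delta_m\le\sum_j\Delta_{mj}$. Let $g_r=\zeta_j^{-1}y_{mj}^{(r)}\mathbf 1_{\mathcal S}(v^{(r)})\in[0,1]$, and define $g_r'$ from a second independent sample. By Jensen's inequality and random exchanges between the samples,

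$$\frac K{\zeta_j}\mathbb E\Delta_{mj}\le\mathbb E\max_{\mathcal S}\sum_r\big(g'_r-(1+\epsilon)g_r\big)=\mathbb E\max_{\mathcal S}\Psi_{\mathcal S},$$

where, with independent uniform signs $\xi_r$,

$$\Psi_{\mathcal S}=\sum_r\left((1+\tfrac\epsilon2)\,\xi_r(g_r'-g_r)-\tfrac\epsilon2(g_r'+g_r)\right).$$

Condition on both samples. From $\cosh x\le e^{x^2/2}$ and $(g_r'-g_r)^2\le g_r'+g_r$ we get

$$\mathbb E_\xi\exp(\epsilon\Psi_{\mathcal S}/3)\le\exp\Big(\big(\tfrac{\epsilon^2}8-\tfrac{\epsilon^2}6\big)\sum_r(g_r'+g_r)\Big)\le1.$$

Let $\ell_{mj}$ be the number of the $2K$ sample points with $y_{mj}>0$. Half-spaces have VC dimension $N+1$. By Sauer's lemma [16], they cut out at most

$$\sum_{i\le N+1}\binom{\ell_{mj}}i\le\Big(e+\frac{e\,\ell_{mj}}{N+1}\Big)^{N+1}$$

subsets of these points. Bounding the maximum of the exponentials by their sum gives

$$\mathbb E_\xi\max_{\mathcal S}\Psi_{\mathcal S}\le\frac{3(N+1)}\epsilon\ln\Big(e+\frac{e\,\ell_{mj}}{N+1}\Big).$$

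Since $\|y\|\le1$, we have $\sum_m\ell_{mj}\le8K/\zeta_j^2$. Concavity of the logarithm and $K\le MN$ now give

$$\sum_m\mathbb E\Delta_{mj}\le\frac{6MN}{\epsilon K}\,\zeta_j\ln\frac{25}{\zeta_j^2}.$$

Sum over $j$, and choose a sample for which the cost bound is at most its expectation. ∎

*Lemma 7:* Let $u\in\mathbb R_+^M$ and $v\in\mathbb R_+^N$ be random, each of norm at most one and with at most $L$ nonzero entries. With $K'=(M+N)\big(1+L^2(1+L^5)^{4L}\big)$,

$$\nu_{K'}(\mathbb E\,uv^T)\le\mathbb E\,\|u\|\|v\|+2/\sqrt L.$$

*Proof:* Let $p_m$, $q_n$, and $\pi_{mn}$ be the probabilities that $u_m>0$, that $v_n>0$, and that both occur. Then $\sum_n\pi_{mn}\le Lp_m$ and $\sum_mp_m\le L$, and likewise for columns. Join row $m$ to column $n$ when $\pi_{mn}>L^{-4}\max(p_m,q_n)$. This graph has maximum degree at most $L^5$.

For each value of $(u,v)$, consider the connected components of the subgraph induced by the two supports. Keep the blocks of $uv^T$ that lie within a component. They have rank at most one, and total cost at most $\|u\|\|v\|$ by the Cauchy–Schwarz inequality.

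A connected set of at most $2L$ vertices is the vertex set of a walk with at most $4L$ steps. So at most $(M+N)(1+L^5)^{4L}$ different components occur. By lemma 1, the kept blocks on any one component can be combined into at most $L^2$ terms.

The entries that were not kept lie on nonedges, and their expectations are at most $\pi_{mn}$. Assign such an entry to its row if $\pi_{mn}\le L^{-4}p_m$, and to its column otherwise. The entries assigned to row $m$ form one term of cost at most $(L^{-4}p_m\cdot Lp_m)^{1/2}=L^{-3/2}p_m$. The rows thus cost at most $L^{-1/2}$ in total, and so do the columns. ∎

*Theorem 4:* If $M\le N$, $M\to\infty$, and $R\ge MN/(\ln M)^{1/3}$, then $\Gamma(M,N,R)\le5/3+o(1)$.

*Proof:* Put $\ell=\ln M$ and

$$\zeta=\ell^{-2/5},\qquad\epsilon=\ell^{-1/30},\qquad L=\lceil\zeta^{-2}\rceil,\qquad K=\big\lfloor MN/(4\ell^{1/3})\big\rfloor.$$

Let $\nu(X)=1$, and write $X=\mathbb E\,uv^T$ with random unit vectors $u,v$. Split $u=u'+u''$, where $u'$ keeps the entries that are at most $\zeta$, and split $v$ in the same way. Put

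$$a=\|u'\|\|v'\|,\quad b=\|u'\|\|v''\|,\quad c=\|u''\|\|v'\|,\quad d=\|u''\|\|v''\|.$$

With $\theta=b/(b+c)$, or $\theta=0$ if $b+c=0$, we have

$$uv^T=u'(\theta v'+v'')^T+\big((1-\theta)u'+u''\big)v'^T+u''v''^T. \tag{17}$$

The cost of eq. 17 is $\sqrt{a^2+(b+c)^2}+d$. Here $a^2+b^2+c^2+d^2=1$, $bc=ad$, and $a+d\le1$. Hence

$$a^2+(b+c)^2=1-d^2+2ad\le1+2d-3d^2=\left(\tfrac53-d\right)^2-4\left(d-\tfrac23\right)^2,$$

so the cost is at most $5/3$.

Take expectations in eq. 17. Apply lemma 6 to the first term, after moving the norm of its right vector into its left vector. Do the same for the transpose of the second term, and apply lemma 7 to the third. This gives a decomposition of $X$ with cost at most

$$\tfrac53(1+\epsilon)+O(\ell^{-1/30}\ln\ell)+2/\sqrt L=\tfrac53+o(1).$$

It has at most $2K+M+N+K'$ terms. Since $L\ln L=o(\ln M)$, we have $K'=NM^{o(1)}$. So the number of terms is at most $R$ for large $M$. ∎

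### E. The worst-case ratio

The following theorem collects the results for square matrices.

*Theorem 5:* Fix $0<\tau<1$, and let $M=N\to\infty$ and $R\ge N$. For any positive regularization parameters, the ratio $\Gamma=\sup_{A\ne0}J_R(A)/J_\infty(A)$ satisfies the following.

1) If $R\le N^{2-\tau}$, then $\Gamma\ge N^{c(\tau)}$ for large $N$, with $c(\tau)>0$.
2) If $N^2/(\ln N)^{1/3}\le R=o(N^2)$, then $\Gamma\to5/3$.
3) If $R\le(1-\tau)N^2$, then $\Gamma\ge1+10^{-6}\tau^3$ for large $N$.
4) For large $N$, the least $R$ with $\Gamma=1$ lies between $(N-4\lceil16\ln N\rceil)^2$ and $N^2$.

*Proof:* By lemma 2, $\Gamma=\Gamma(N,N,R)$. Part 1) is theorem 3, and part 2) combines theorems 2 and 4. For 3), use theorem 1 with $d=\lfloor\tau N/16\rfloor$. Then $PQ\ge(1-\tau/2)N^2$, so $1-\sqrt{R/(PQ)}\ge\tau/4$. For 4), use lemma 1 and theorem 1 with $d=\lceil16\ln N\rceil$. ∎

## V. DISCUSSION ON THE NUMBER OF FACTORS

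The results can be read as statements about the L-curve of the whole factorization, that is, the least penalty attainable with approximation error at most a given level. By eq. 3, the curve for $R$ factors lies within a factor $\Gamma$ of the curve for arbitrarily many factors. By lower semicontinuity, no smaller factor is valid for all data and all small errors. In the worst case, the curve therefore keeps moving until $R$ is almost $N^2$.

They also limit the global optimality certificate of [4], which requires a local minimizer with a zero factor. By lemma 2 and theorem 5, there is an open set of positive $N\times N$ matrices for which no such local minimizer exists unless $R\ge N^2-O(N\log N)$.

These are worst-case results for fixed parameters. The data in lemma 2 are large relative to $\beta$ and $\alpha$, so the lower bounds concern weak regularization. We have not determined the best exponent $c(\tau)$, how far below $N^2/(\ln N)^{1/3}$ the limit $5/3$ persists, or whether exactly $N^2$ factors can be necessary for large $N$.

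## VI. CONCLUSION

We have determined, to leading order, how many factors Tikhonov regularized NMF of a square matrix can need. The answer is the number of entries of the matrix, although the number of rows suffices without the regularization or without the nonnegativity. We have also measured the loss from using fewer factors. It can be polynomially large when their number is polynomially smaller than $N^2$, and its worst case tends to exactly $5/3$ when their number is only slightly subquadratic.
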